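\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\g}{\hat g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Sharp Threshold for Acceleration in\\ Historical Normalized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized gradient descent (NGD) is attractive for variational quantum algorithms because it is insensitive to small gradients. On a strictly-locally-quasi-convex function, $m$ steps of length $r$ either find a nearly optimal point or reduce the squared distance to the minimizer by at least $mr^2$. The historical NGD of Suzuki, Yano, Raymond and Yamamoto reuses past gradients, but its worst-case guarantee is no larger. We determine exactly when a larger guarantee is possible. In dimension $d$, a deterministic method can beat $mr^2$ if and only if $m>d$. The optimal surplus is $d(e^{\Theta((m-d)/d)}-1)r^2$, uniformly down to $m=d+1$. We also extend the two-step historical NGD to a method that needs only the step length. Its guarantee is never below that of NGD, is strictly above it unless all observed gradients are orthogonal, and grows exponentially when their rank is bounded. Finally, the same technique tolerates a minimizer drifting at a speed of order $r/\sqrt d$, and this order is optimal.
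\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) tunes the $d$ parameters of a quantum circuit with a classical optimizer \cite{cerezo}. Each gradient costs many circuit executions, and its norm can be exponentially small \cite{mcclean}. It is therefore natural to keep only the direction of each gradient, as normalized gradient descent (NGD) does, and to extract as much as possible from the directions already computed.

Hazan, Levy and Shalev-Shwartz \cite{hazan} analyzed NGD on $(\epsilon,\kappa,x^*)$-strictly-locally-quasi-convex (SLQC) functions. Put $r=\epsilon/\kappa$. Unless an $\epsilon$-optimal point has been visited, the point $x^+$ reached after $m$ steps satisfies
\begin{equation}\label{eq:goal}
\|x^+-x^*\|^2\le\|x_0-x^*\|^2-c\,r^2
\end{equation}
with $c=m$. Suzuki, Yano, Raymond and Yamamoto \cite{suzuki} introduced the \emph{historical NGD}, which recombines past normalized gradients in order to increase $c$. Their main result, Corollary III.1 of \cite{suzuki}, treats $m=2$. It gives $c\ge2$, with a surplus that vanishes when the two gradients are orthogonal. For larger $m$ they give a quadratic program, but no bound on the surplus.

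The best possible $c$ is understood at two extremes. In high dimension, subgradient methods are optimal \cite{ny}, even with their exact constant \cite{drori}. In low dimension, cutting-plane methods make $c$ exponential in $m/d$ \cite{ny,tke}. Rodomanov and Nesterov \cite{rodomanov} combined subgradient and ellipsoid steps. Recently, Obozov and Gasnikov \cite{obozov} proved that finding a ball of radius $r$ within distance $R$ takes $\Theta(1+d\log(1+R^2/(dr^2)))$ separation queries, and Gladin \cite{gladin} gave a cutting-plane method that adapts its working dimension. These bounds hold up to constant factors, so they show $c>m$ only once $m$ is a large multiple of the dimension. They do not say where the acceleration begins.

This paper has two objectives. The first is to locate that point exactly. Let $c^*(m,d)$ be the best constant in \eqref{eq:goal} that a deterministic method can guarantee with $m$ evaluations. Theorem~\ref{thm:sharp} shows that $c^*(m,d)=m$ for $m\le d$, whereas
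\[
\frac{m-d}{6}\le c^*(m,d)-m\le7(m-d)\qquad(d\le m\le2d).
\]
For all $m$ and $d$ we also prove the closed-form bound
\[
c^*(m,d)\ge8d\big((9/8)^{m/d}-1\big),
\]
whose right-hand side crosses $m$ exactly at $m=d$.

The second objective is to obtain the acceleration with less prior knowledge. Theorem~\ref{thm:adaptive} gives a method whose only inputs are $x_0$ and $r$. It coincides with the method of \cite{suzuki} for $m=2$, and it adapts to the observed gradients without ever falling below $c=m$. Theorem~\ref{thm:drift} lets the minimizer move between evaluations, as it may when a device drifts out of calibration.

Section~\ref{sec:pre} reviews the methods on which we build. Section~\ref{sec:method} presents the new methods and their guarantees. Section~\ref{sec:examples} gives worst-case examples, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural unless a base is shown. For $\Sigma\succ0$ we write $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$. The evaluation points are $x_0,\dots,x_{m-1}\in\mathbb R^d$. We put $\g_t=\nabla f(x_t)/\|\nabla f(x_t)\|$, and $G=(\ip{\g_s}{\g_t})_{s,t<m}$ is the Gram matrix.

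\subsection{Normalized Gradient Descent}

The ordinary NGD is the iteration $x_{t+1}=x_t-r\g_t$.

\subsection{Historical NGD}

The method NGD$m$ of \cite{suzuki} evaluates $m$ gradients along the ordinary NGD path. It returns $x^+=x_0+\sum_t\eta_t\g_t$, where the learning rates $\eta_t\le0$ minimize
\[
\Big\|\sum_t\eta_t\g_t\Big\|^2+2\sum_t\eta_t\big(r+\ip{\g_t}{x_0-x_t}\big).
\]
This program is the dual of the projection of $x_0$ onto
\[
P=\{y:\ \ip{\g_t}{x_t-y}\ge r\ \text{ for all }t<m\},
\]
and $x^+$ is that projection. We retain this last step and change the points at which the gradients are evaluated.

\subsection{Regularized Inscribed Ellipsoids}

Fix a weight $\gamma\ge1/8$ and a finite list of half-spaces $\ip{a_i}{y}\le b_i$ in $\mathbb R^n$, with $a_i\ne0$. A pair $(y,\Sigma)$ with $\Sigma\succ0$ is \emph{feasible} if $\ip{a_i}{y}+\|a_i\|_\Sigma\le b_i$ for all $i$. Among feasible pairs we minimize
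\begin{align*}
F(y,\Sigma)&=\gamma\|y\|^2+\Psi(\Sigma),\\
\Psi(\Sigma)&=\tr\Sigma-\log\det\Sigma-n\ \ge0 .
\end{align*}
In the variables $(y,\Sigma^{1/2})$ the constraints are convex, and $F$ is strictly convex with compact sublevel sets. Hence a feasible program has a unique minimizer $(z,S)$. We call $z$ the \emph{center} and $F(z,S)$ the \emph{value}. The center lies in the span of the $a_i$, because projecting onto that span preserves feasibility. A \emph{cut with normal $a$ and depth $p\ge0$} appends the half-space $\ip ay\le\ip az-p$ to the list.

Cutting through the center of an inscribed ellipsoid is the method of Tarasov, Khachiyan and Erlikh \cite{tke}. The objective $F$ is a Gaussian relative entropy with a reweighted mean term, and confidence-weighted learning minimizes such an entropy under constraints of the same form \cite{cw}. Regularized log-determinants also appear in \cite{sop,obozov}. What we add is a one-step estimate that loses nothing on orthogonal gradients. This is what makes an exact threshold accessible.

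\section{Centered Historical NGD}\label{sec:method}

We first record what the SLQC property gives. We then bound the gain from one cut, and sum this bound over many steps.

\subsection{Cuts for the Strictly-Locally-Quasi-Convex Function}

\begin{definition}[\cite{hazan}]
A differentiable $f$ is $(\epsilon,\kappa,x^*)$-SLQC at $x$ if either $f(x)-f(x^*)\le\epsilon$, or $\nabla f(x)\ne0$ and $\ip{\nabla f(x)}{y-x}\le0$ whenever $\|y-x^*\|\le\epsilon/\kappa$.
\end{definition}

We assume this property at the evaluation points. A run is \emph{unsuccessful} if $f(x_t)-f(x^*)>\epsilon$ for all $t<m$.

\begin{lemma}\label{lem:proj}
In an unsuccessful run $x^*\in P$, and the projection $x^+$ of $x_0$ onto $P$ satisfies \eqref{eq:goal} with
\[
c=c_m:=\|x^+-x_0\|^2/r^2 .
\]
\end{lemma}
\begin{proof}
As in \cite{hazan}, the choice $y=x^*+r\g_t$ gives $\ip{\g_t}{x_t-x^*}\ge r$. Since $P$ is convex, $\ip{x_0-x^+}{x^*-x^+}\le0$. Expanding $\|x_0-x^*\|^2$ around $x^+$ gives \eqref{eq:goal}.
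\end{proof}

In particular $c_m\le\|x_0-x^*\|^2/r^2$, so each lower bound on $c_m$ also limits the length of an unsuccessful run.

\begin{definition}
Consider deterministic methods that know $x_0,\epsilon,\kappa,m,d$, observe $f$ and its derivatives at $m$ adaptively chosen points, and return a point $x^+$. Then $c^*(m,d)$ is the supremum of those $c$ for which some such method satisfies \eqref{eq:goal} in every unsuccessful run, on every $f$ that is $(\epsilon,\kappa,x^*)$-SLQC on all of $\mathbb R^d$.
\end{definition}

In all algorithms and proofs below, we translate and rescale so that $x_0=0$ and $r=1$. The proofs exhibit a feasible pair for every program that arises in an unsuccessful run. A method may therefore stop if it meets an infeasible program or a zero gradient, since it has then already succeeded.

\subsection{One-step gain}

\begin{lemma}\label{lem:growth}
Let $(z,S)$ be the minimizer, let $(y,\Sigma)$ be feasible, and put $h=y-z$. Then
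\begin{multline*}
F(y,\Sigma)-F(z,S)\\
\ge\Big(\gamma-\frac18\Big)\|h\|^2+\log\Big(1+\frac{h^T\Sigma^{-1}h}{8}\Big).
\end{multline*}
\end{lemma}
\begin{proof}
The function
\[
\frac{e^{2u}-1-2u}{u^2}=4\int_0^1(1-\theta)e^{2\theta u}\,d\theta
\]
is increasing, and it equals $1+e^{-2}>9/8$ at $u=-1$. Hence
\begin{equation}\label{eq:scalar}
(1+u)^2+u^2/8\le e^{2u}\qquad(u\ge-1).
\end{equation}
Put $s_i=b_i-\ip{a_i}z>0$ and $u_i=-\ip{a_i}h/s_i$. Feasibility says that $\|a_i\|_\Sigma\le s_i(1+u_i)$, so $u_i>-1$. By \eqref{eq:scalar}, the matrix $T=\Sigma+hh^T/8$ satisfies
\[
a_i^TTa_i\le s_i^2e^{2u_i}.
\]

Write $S=CC^T$ and $T=CDC^T$ with $D$ positive and diagonal. For $0\le\theta\le1$ let $S_\theta=CD^\theta C^T$. H\"older's inequality gives
\[
a_i^TS_\theta a_i\le(a_i^TSa_i)^{1-\theta}(a_i^TTa_i)^\theta\le s_i^2e^{2\theta u_i}.
\]
Let $\omega_\theta$ be the minimum of $1$ and the numbers $(1+\theta u_i)^2e^{-2\theta u_i}$. Then $(z+\theta h,\omega_\theta S_\theta)$ is feasible, and $\omega_\theta=1-O(\theta^2)$ as $\theta\to0$.

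The trace of $S_\theta$ is convex in $\theta$, and its log-determinant is affine. Therefore
\[
\Psi(\omega_\theta S_\theta)\le(1-\theta)\Psi(S)+\theta\Psi(T)+O(\theta^2).
\]
We compare with the minimizer, divide by $\theta$, and let $\theta\to0$. This yields
\[
0\le2\gamma\ip zh+\Psi(T)-\Psi(S).
\]
The claim follows on substituting $2\ip zh=\|y\|^2-\|z\|^2-\|h\|^2$ and
\[
\Psi(T)=\Psi(\Sigma)+\frac{\|h\|^2}8-\log\Big(1+\frac{h^T\Sigma^{-1}h}8\Big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:gain}
Suppose that the program remains feasible after a cut.
\begin{enumerate}
\item A cut of depth $0$ raises the value by at least $\log(9/8)>1/9$.
\item If $\gamma=1$, a cut with unit normal and depth $7/3$ raises the value by at least $56/9+\log9$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let the cut have normal $a$ and depth $p$, and let $(y,\Sigma)$ be feasible afterwards. Let $z$ be the old center, $h=y-z$ and $s=-\ip ah$. Then $s\ge p+\|a\|_\Sigma$, and the Cauchy--Schwarz inequality gives
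\[
h^T\Sigma^{-1}h\ge\frac{s^2}{\|a\|_\Sigma^2}\ge\frac{s^2}{(s-p)^2}.
\]
For $p=0$, Lemma~\ref{lem:growth} proves the first claim.

In the second case $\|h\|\ge s>7/3$, so the gain is at least
\[
H(s)=\frac78s^2+\log\Big(1+\frac{s^2}{8(s-7/3)^2}\Big).
\]
The function $\log(s/(s-7/3))$ is convex, and $v\mapsto\log(1+e^{2v}/8)$ is convex and increasing. Hence $H$ is convex. Moreover,
\[
H'(8/3)=\frac{14}3+\frac{16}9\Big(\frac38-3\Big)=0 .
\]
The minimum of $H$ is therefore $H(8/3)=56/9+\log9$.
\end{proof}

\subsection{Multi-step guarantees}

The \emph{basic sequence} starts with the empty list in $\mathbb R^d$ and uses $\gamma=1$. At step $t$ it evaluates the gradient at $x_t=\frac38z$, where $z$ is the current center. It then makes the cut with normal $\g_t$ and depth $7/3$. Every evaluation point is thus a linear combination of past normalized gradients.

\begin{theorem}\label{thm:basic}
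After $m$ unsuccessful steps of the basic sequence,
\[
c_m\ge m+\max\Big\{\frac{m-\rank G}{6},\ \frac{m-\log_3\det(I+2G)}{7}\Big\}.
\]
Moreover, $x_1=x_0-r\g_0$.
\end{theorem}
\begin{proof}
Put $\psi=\log9-8/9$. Let $W\succ0$ satisfy $\g_t^TW\g_t\le1/9$ for all $t$. Since $x^+\in P$, the point $\frac83x^+$ has slack at least $\frac83-\frac73=\frac13$ in every half-space. So $(\frac83x^+,W)$ is feasible. By Corollary~\ref{cor:gain}, the value is at least $m(64/9+\psi)$. Consequently
\begin{equation}\label{eq:W}
c_m\ge m+\frac9{64}\big(m\psi-\Psi(W)\big).
\end{equation}

First take $W=I/9$ on the span of the gradients and $W=I$ on its orthogonal complement. Then $\Psi(W)=\psi\rank G$. Since $9\psi/64>1/6$, this gives the first bound.

For the second bound, let $w$ maximize
\[
\Phi(w)=\log\det\Big(I+\sum_tw_t\g_t\g_t^T\Big)-\frac19\sum_tw_t
\]
over $w\ge0$. A maximizer exists because $\Phi\to-\infty$ at infinity. Take $W=(I+\sum_tw_t\g_t\g_t^T)^{-1}$. The first-order conditions give $\g_t^TW\g_t\le1/9$, with equality when $w_t>0$. Hence $\tr W-d=-\frac19\sum_tw_t$, and $\Psi(W)=\Phi(w)$.

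To estimate $\Phi(w)$, begin with all weights equal to $2$, where the determinant is $\det(I+2G)$. Raise, one at a time, the weights for which $w_t>2$. The current matrix dominates $I+2\g_t\g_t^T$, so each change multiplies the determinant by at most $1+(w_t-2)/3$. Lowering the other weights afterwards cannot increase it. The maximum of $\log((1+v)/3)-v/9$ over $v\ge0$ is $\log3-8/9$, which is positive. Therefore
\[
\Phi(w)\le\log\det(I+2G)+m(\log3-8/9).
\]
We insert this in \eqref{eq:W} and use $\frac9{64}\log3>\frac17$.

Finally, after one cut, the pair $(-\frac83\g_0,\ I-\frac89\g_0\g_0^T)$ is feasible and attains the lower bound $64/9+\psi$. It is thus the minimizer, and $x_1=-\g_0$.
\end{proof}

When $m$ is fixed in advance, a different scale gives exponential growth. The \emph{tuned sequence} uses $\gamma=1/8$ and $\sigma^2=(9/8)^{m/d}$. It evaluates the gradient at $x_t=\sigma z$ and makes the cut with normal $\g_t$ and depth $0$.

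\begin{theorem}\label{thm:tuned}
After $m$ unsuccessful steps of the tuned sequence,
\[
c_m\ge8d\big((9/8)^{m/d}-1\big).
\]
\end{theorem}
\begin{proof}
The pair $(x^+/\sigma,\ I/\sigma^2)$ is feasible. By Corollary~\ref{cor:gain},
\[
m\log\frac98\le\frac{c_m}{8\sigma^2}+d\big(\sigma^{-2}-1+\log\sigma^2\big).
\]
The logarithmic terms cancel, leaving $c_m\ge8d(\sigma^2-1)$.
\end{proof}

\subsection{Acceleration without tuning}

We now spend part of the surplus of Theorem~\ref{thm:basic} on steps that adapt their own scale. For a Gram matrix of unit vectors, define the effective rank
\[
\rho(G)=\min\{\rank G,\ \log_3\det(I+2G)\},
\]
with $\rho=0$ for the empty family. Appending a unit vector multiplies $\det(I+2G)$ by a number in $[1,3]$, so it raises $\rho$ by a number in $[0,1]$. We have $\rho(G)\le\min\{m,d\}$. By Hadamard's inequality, $\rho(G)=m$ only if $G=I$.

The \emph{exploring sequence} uses the homogeneous coordinates familiar from the perceptron. It works in $\mathbb R^{d+1}$ with $\gamma=1/8$. Its list starts with the half-space given by $a=(0,-1)$ and $b=0$, so its center $z=(\xi,\tau)$ always has $\tau>0$. It evaluates the normalized gradient $\g$ at $x=\xi/\tau$, and makes the cut with normal $a=(\g,-\ip{\g}x)$ and depth $0$. Since $\ip az=0$, this half-space also has $b=0$.

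The \emph{centered historical NGD} interleaves the basic and exploring sequences, each with its own list. Suppose that it has made $k$ basic steps, with Gram matrix $G_{\rm b}$, and $l$ exploring steps. Put $\Delta=k-\rho(G_{\rm b})$. The next step is exploring if $14(l+1)\le\Delta$, and basic otherwise. The output $x^+$ is computed from all $m=k+l$ gradients.

\begin{theorem}\label{thm:adaptive}
For every $m\ge1$, an unsuccessful run of the centered historical NGD satisfies
\begin{equation}\label{eq:a}
c_m\ge m+\frac{m-\rho(G)}{15}.
\end{equation}
Simultaneously, for every $\lambda\ge2$,
\begin{equation}\label{eq:b}
c_m\ge\frac{\lambda}{135}\big(m-560\log\det(I+\lambda G)\big).
\end{equation}
For $m=2$ the method is the NGD2 of \cite{suzuki}.
\end{theorem}
\begin{proof}
The first two steps are basic, so the last claim follows from Theorem~\ref{thm:basic}.

A basic step raises $\Delta$ by a number in $[0,1]$. By induction,
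\[
14l\le\Delta\le14l+15 .
\]
Also $m-\rho(G)\le\Delta+l\le15\Delta/14$. Additional gradients only shrink $P$, so Theorem~\ref{thm:basic} gives
\[
c_m\ge k+\Delta/7\ge m+\Delta/14 .
\]
This proves \eqref{eq:a}.

Put $L=\log\det(I+\lambda G)$. Then $L\ge\log(1+\lambda)\ge\log3$ and $L\ge\rho(G)$. Since $m-\rho(G)\le\Delta+l\le15l+15$, we have
\begin{equation}\label{eq:l}
l\ge(m-16L)/15 .
\end{equation}
In the exploring program, consider $y=\sqrt{2/\lambda}\,(x^+,1)$ and the block-diagonal matrix
\[
\Sigma=\operatorname{diag}\Big(\big(I+\lambda\textstyle\sum_{t<m}\g_t\g_t^T\big)^{-1},\ \dfrac1{4c_m\lambda}\Big).
\]
This pair satisfies the initial constraint because $c_m\ge1$. For an exploring step at $x$, put $s=\ip{\g}{x-x^+}\ge1$. Then $-\ip ay=s\sqrt{2/\lambda}$ and $|\ip{\g}x|\le s+\sqrt{c_m}\le2s\sqrt{c_m}$. Hence
\[
\|a\|_\Sigma^2\le1/\lambda+s^2/\lambda\le2s^2/\lambda,
\]
and the pair is feasible.

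Since $\Sigma\preceq I$, we have $\Psi(\Sigma)\le-\log\det\Sigma$. Corollary~\ref{cor:gain} gives
\[
\frac l9\le\frac{c_m}{2\lambda}+L+\log(4c_m\lambda).
\]
Using $\log v\le v-1$ and $\log8-1<\log3\le L$, we find
\[
\log(4c_m\lambda)=\log\frac{c_m}{2\lambda}+\log8+2\log\lambda\le\frac{c_m}{2\lambda}+3L .
\]
Thus $c_m\ge\lambda(l/9-4L)$, and \eqref{eq:l} yields \eqref{eq:b}.
\end{proof}

For example, let $G$ have rank $q$, so that $L\le q\log(1+\lambda m/q)$. The choice $\lambda=(q/m)(e^{m/(1120q)}-1)$ gives
\[
c_m\ge\frac q{270}\big(e^{m/(1120q)}-1\big).
\]
If this $\lambda$ is below $2$, the same bound follows from $c_m\ge m$. The method knows neither $q$, nor $m$, nor $\|x_0-x^*\|$.

\subsection{A drifting minimizer}

Suppose now that step $t$ evaluates a function $f_t$ that is $(\epsilon,\kappa,x_t^*)$-SLQC at $x_t$, where
\[
\|x_0-x_0^*\|\le R,\qquad\|x_t^*-x_{t-1}^*\|\le v .
\]
The usual analysis of NGD absorbs a speed $v$ of order $r^2/R$. A cutting-plane method that treats the total drift as an error absorbs a speed of order $r/m$. We do better by centering over whole trajectories, with the random-walk prior of the Kalman filter \cite{kalman}.

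\begin{theorem}\label{thm:drift}
Let $R>0$ be known. If $v\le r/(300\sqrt d)$ and
\[
m>26\,d\log\Big(1+\frac{5R^2}{dr^2}\Big),
\]
then a deterministic method using only normalized gradients achieves $f_t(x_t)-f_t(x^*_t)\le\epsilon$ for some $t<m$.
\end{theorem}
\begin{proof}
Put $\gamma=1/8$, $\sigma^2=5R^2/m$ and $\nu=1/(120\sqrt d)$. For $z=(z^0,\dots,z^{m-1})\in\mathbb R^{md}$ let
\[
X_t(z)=\sigma z^0+\nu(z^1+\dots+z^t).
\]
At step $t$, evaluate the gradient at $x_t=X_t(z)$, where $z$ is the center. Make the cut of depth $0$ whose normal $a_t$ is defined by $\ip{a_t}{\cdot}=\ip{\g_t}{X_t(\cdot)}$. Thus $a_t=k_t\otimes\g_t$, where $k_t=(\sigma,\nu,\dots,\nu,0,\dots,0)$ has $t$ entries equal to $\nu$.

Suppose that no step succeeds. Let $y$ solve $X_t(y)=x_t^*$ for all $t$, and let $\Sigma=(I+\sum_ta_ta_t^T)^{-1}$. As in Lemma~\ref{lem:proj}, every slack of $y$ is at least $1$, while $\|a_t\|_\Sigma\le1$. So the pair is feasible, and
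\begin{equation}\label{eq:drift}
\frac m9\le\frac{R^2}{8\sigma^2}+\frac{mv^2}{8\nu^2}+\log\det\Sigma^{-1}.
\end{equation}

Conjugation by $I\otimes U$, with $U$ orthogonal, preserves the determinant. Averaging over $U$ replaces $\g_t\g_t^T$ by $I/d$. By concavity of $\log\det$,
\[
\log\det\Sigma^{-1}\le d\log\det(I+K/d),
\]
where $K_{st}=\ip{k_s}{k_t}=\sigma^2+\nu^2\min\{s,t\}$. The nonzero eigenvalues of the matrix $(\min\{s,t\})_{0\le s,t<m}$ are
\[
\Big(2\sin\frac{(2i-1)\pi}{4m-2}\Big)^{-2}\le\frac{m^2}{i^2}\qquad(1\le i<m).
\]
We use $\int_0^\infty\log(1+A^2/u^2)\,du=\pi A$ for these eigenvalues, and the rank-one determinant formula for the constant part of $K$. This gives
\[
\log\det\Sigma^{-1}\le\pi\nu\sqrt d\,m+d\log(1+m\sigma^2/d).
\]
Now \eqref{eq:drift} implies
\[
\Big(\frac19-\frac1{40}-\frac1{50}-\frac\pi{120}\Big)m\le d\log\Big(1+\frac{5R^2}d\Big).
\]
The bracket on the left exceeds $1/26$, which contradicts the choice of $m$.
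\end{proof}

\section{Worst-case examples}\label{sec:examples}

We now show which parts of these guarantees cannot be improved. All the examples are analytic.

\subsection{The ordinary NGD path}

Let $d=2$ and $\|x^*\|^2=m$. Along the ordinary NGD path, choose unit vectors with $\ip{\g_t}{x_t-x^*}=1$. This is possible for all $t<m$, because $\|x_t-x^*\|^2=m-t\ge1$. Then $x^*\in P$, so $c_m\le m$. Hence the inequalities used in \cite{suzuki} yield no worst-case surplus for NGD$m$, even in the plane and for arbitrarily large $m$.

\subsection{The sharp threshold}

The next lemma is a smooth version of the classical resisting oracle that bisects coordinates \cite{ny}.

\begin{lemma}\label{lem:upper}
If $m=qd+l$ with integers $q\ge0$ and $0\le l<d$, then
\[
c^*(m,d)\le(d-l)(2^q-1)^2+l(2^{q+1}-1)^2 .
\]
\end{lemma}
\begin{proof}
Fix a deterministic method and $\delta>0$. Assign $q_i\in\{q,q+1\}$ of the steps to coordinate $i$, with $\sum_iq_i=m$. Give that coordinate the candidates
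\[
(1+\delta)(2k-2^{q_i}+1),\qquad0\le k<2^{q_i}.
\]
Suppose that step $t$ is assigned to $i$. If the $i$th coordinate of $x_t$ is at least the midpoint of the remaining candidates, keep their lower half and put $a_t=e_i$. Otherwise keep their upper half and put $a_t=-e_i$. Let $\ell_t(x)=\ip{a_t}{x-x_t}$. After $m$ steps one point $x^*$ remains. It satisfies $\ell_t(x^*)\le-1-\delta$ for all $t$, and
\begin{equation}\label{eq:norm}
\|x^*\|^2\le(1+\delta)^2\sum_i(2^{q_i}-1)^2 .
\end{equation}

We next define the function. Let $\chi$ be smooth and nondecreasing, zero exactly on $(-\infty,-\delta]$, and equal to $1$ on $[-\delta/2,\infty)$. Let $\phi(u)=3/2+\pi^{-1}\arctan u$, which takes values in $(1,2)$. Put $E_m=0$ and
\[
E_t=\chi(\ell_t)\phi(\ell_t)+\big(1-\chi(\ell_t)\big)E_{t+1}/2,
\]
and let $f=2^m\epsilon E_0$. Near $x_t$ we have $\chi(\ell_t)=1$, so there $f$ depends only on $\ell_0,\dots,\ell_t$. The answer at $x_t$ is thus fixed before $x_{t+1}$ is chosen, and the construction is consistent.

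By induction $0\le E_t<2$ and $E_t\ge E_{t+1}/2$. Since $E_t(x_t)=3/2$, we get $f(x_t)>\epsilon$, while $f(x^*)=0$. So the run is unsuccessful.

It remains to check the SLQC property. Differentiation gives $\nabla E_0=\sum_t\alpha_ta_t$, where
\begin{multline*}
\alpha_t=2^{-t}\prod_{s<t}\big(1-\chi(\ell_s)\big)\\
\times\big[\chi'(\ell_t)\big(\phi(\ell_t)-E_{t+1}/2\big)+\chi(\ell_t)\phi'(\ell_t)\big]\ge0 .
\end{multline*}
This coefficient vanishes where $\ell_t\le-\delta$. If $f(x)>0$, then $\ell_t(x)>-\delta$ for some $t$, and $\alpha_t(x)>0$ for the first such $t$. Every $y$ with $\|y-x^*\|\le1$ has $\ell_t(y)\le-\delta$ for all $t$. Hence $\ip{\nabla f(x)}{y-x}<0$, and $f$ is SLQC everywhere.

The left-hand side of \eqref{eq:goal} is nonnegative, so $c\le\|x^*\|^2$. We let $\delta\to0$ in \eqref{eq:norm}.
\end{proof}

\begin{theorem}\label{thm:sharp}
If $m\le d$, then $c^*(m,d)=m$. If $m=d+j$ with $j\ge1$, then
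\[
\frac d2\big((9/8)^{j/d}-1\big)\le c^*(m,d)-m\le22d\big(4^{j/d}-1\big).
\]
In addition, $c^*(m,d)-m\ge j/6$ for all $j\ge1$, and $c^*(m,d)-m\le7j$ for $j\le d$.
\end{theorem}
\begin{proof}
Since $\rank G\le\min\{m,d\}$, Theorem~\ref{thm:basic} gives $c^*\ge m$, and also the surplus $j/6$. Lemma~\ref{lem:upper} gives $c^*\le m$ for $m\le d$, and $c^*\le d+8j$ for $j\le d$.

Put $u=j/d$ and $A=(9/8)^u-1$. Then $u\le A/\log(9/8)\le17A/2$. By Theorem~\ref{thm:tuned},
\[
c^*-m\ge d(9A-u)\ge dA/2 .
\]
For $u\le1$, the exponential upper bound follows from $7u\le22(4^u-1)$. For $u\ge1$, Lemma~\ref{lem:upper} gives
\[
c^*\le d\,4^{q+1}\le16d\,4^u\le22d(4^u-1).\qedhere
\]
\end{proof}

\subsection{The largest tolerable drift}

The order $r/\sqrt d$ in Theorem~\ref{thm:drift} is optimal. If $v>2r/\sqrt d$ and $R>r\sqrt d$, no deterministic method can guarantee success, however large $m$ is.

To see this, cycle through the coordinates. At a step $t$ assigned to $i$, choose $a_t=\pm e_i$ with $\ip{a_t}{x_t}\ge0$. Let $f_t=2\epsilon\chi(\ell_t)\phi(\ell_t)$, with $\ell_t$, $\chi$ and $\phi$ as above. Prescribe the $i$th coordinate of $x_t^*$ by $\ip{a_t}{x_t^*}=-1-\delta$. Interpolate each coordinate linearly between its prescribed times and keep it constant outside them, setting unused coordinates to zero.

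Then $\|x_0^*\|\le(1+\delta)\sqrt d$, and the speed is at most $2(1+\delta)/\sqrt d$. Both bounds are admissible for small $\delta$. As in Lemma~\ref{lem:upper}, each $f_t$ is $(\epsilon,\kappa,x_t^*)$-SLQC everywhere, and $f_t(x_t)-f_t(x_t^*)=3\epsilon$.

\section{Conclusion}\label{sec:end}

Past gradients improve the worst-case guarantee of NGD precisely when their number exceeds the dimension. From that point on, each further gradient adds at least a constant to the guaranteed surplus. The centered historical NGD obtains a surplus of this order without tuning, and its guarantee is never below that of NGD.

Several questions remain. The base of the exponential in Theorem~\ref{thm:sharp} is not determined. For $m$ much larger than $d\log d$, the classical center-of-gravity method \cite{ny} has a better base than our $9/8$. Our bounds count gradient evaluations and assume that one convex program is solved exactly at each step, which costs more than the quadratic program of \cite{suzuki}. We have not tested the methods numerically on VQAs.

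\begin{thebibliography}{99}
\bibitem{cerezo} M. Cerezo \emph{et al.}, ``Variational quantum algorithms,'' \emph{Nature Reviews Physics}, vol. 3, 2021.
\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, ``Barren plateaus in quantum neural network training landscapes,'' \emph{Nature Communications}, vol. 9, 2018.
\bibitem{hazan} E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, ``Beyond convexity: Stochastic quasi-convex optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{suzuki} Y. Suzuki, H. Yano, R. Raymond, and N. Yamamoto, ``Normalized gradient descent for variational quantum algorithms,'' arXiv:2106.10981, 2021.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{drori} Y. Drori and M. Teboulle, ``An optimal variant of Kelley's cutting-plane method,'' \emph{Mathematical Programming}, vol. 160, 2016.
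\bibitem{tke} S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, ``The method of inscribed ellipsoids,'' \emph{Soviet Mathematics Doklady}, vol. 37, 1988.
\bibitem{rodomanov} A. Rodomanov and Y. Nesterov, ``Subgradient ellipsoid method for nonsmooth convex problems,'' arXiv:2106.13340, 2021.
\bibitem{obozov} M. Obozov and A. Gasnikov, ``Optimal oracle complexity across all dimensions with quadratic work per iteration,'' arXiv:2612.37288, 2026.
\bibitem{gladin} E. Gladin, ``Dimension-adaptive accuracy certificates for convex optimization,'' arXiv:2610.11448, 2026.
\bibitem{cw} K. Crammer, M. Dredze, and F. Pereira, ``Exact convex confidence-weighted learning,'' in \emph{Advances in Neural Information Processing Systems}, 2008.
\bibitem{sop} N. Cesa-Bianchi, A. Conconi, and C. Gentile, ``A second-order perceptron algorithm,'' \emph{SIAM Journal on Computing}, vol. 34, 2005.
\bibitem{kalman} R. E. Kalman, ``A new approach to linear filtering and prediction problems,'' \emph{Journal of Basic Engineering}, vol. 82, 1960.
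\end{thebibliography}

\end{document}
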